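# Skew-Sensitive Per-Key Streaming Quantile Estimation: Tight Bounds in the Comparison Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-key quantile estimation summarizes a stream of $N$ key-value pairs. For a key $k$ with frequency $f_k\ge\theta N$, a rank query among its values must be answered within $\varepsilon f_k$ with probability $1-\delta$. When values can only be compared and keys can only be tested for equality, the best published space bound is $O(\frac1{\theta\varepsilon}\log^2\log\frac1\delta)$, achieved by the KLL-Polymer sketch of Guo, Wang, Fan, Yang and Wang. Its authors left a gap of $\log\log\frac1\delta$ open. Their bound also pays the factor $1/\theta$ however skewed the keys are.

We improve both factors. Let $\mu=\sum_k\min\{1,f_k/(\theta N)\}$, which never exceeds $1/\theta$. Our sketch, KeyLedger, takes an integer parameter $m$, uses $O(\frac m\varepsilon\log\log\frac1\delta)$ space, and solves the problem on every stream with $\mu\le m$. It works in the same model, does not know $N$, and is fully mergeable. Taking $m=\lceil1/\theta\rceil$ closes the gap. On Zipfian streams with exponent $\alpha>1$, taking $m=O(\theta^{-1/\alpha})$ gives a polynomial improvement. Both bounds are optimal among comparison-based algorithms when $\theta,\varepsilon,\delta$ are below suitable constants and $\theta\varepsilon N\ge\log\frac1\delta$. Finally, rank error $\frac1R\sum_j\min\{f_j,f_k\}$ for every key $k$, with no threshold fixed in advance, takes $\Theta(R\log R\cdot\log\log\frac1\delta)$ space in this model for $R\ge100$ and sufficiently long streams.

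**Additional Key Words and Phrases:** Quantiles, Heavy hitters, Mergeable summaries, Skewed streams, Lower bounds

## 1 Introduction

The rank of a value $v$ in a multiset is the number of elements that are at most $v$. Dividing by the size of the multiset gives the quantile of $v$. A streaming quantile sketch reads $N$ values once and estimates ranks within $\varepsilon N$. The **KLL sketch** [2] does this by comparisons alone, with failure probability $\delta$, in $O(\frac1\varepsilon\log\log\frac1\delta)$ space.

Often each value comes with a key, such as the flow on which a latency was measured. The **per-key quantile estimation** problem [5] asks for the distribution of values under each *heavy hitter*, a key that accounts for at least a $\theta$ fraction of the stream. The heavy hitters are not known in advance, so the sketch must also remember something about keys that are still rare.

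SQUAD [5] gave a solution in $O(\frac1{\theta\varepsilon^{1.5}}\log\frac1\delta)$ space. Guo et al. [1] improved this to $O(\frac1{\theta\varepsilon}\log^2\log\frac1\delta)$ with **KLL-Polymer**, which is mergeable and treats keys as unordered identifiers. Two sources of waste remain.

The first is the extra factor $\log\log\frac1\delta$. Guo et al. remove it when keys are totally ordered, using a version of KLL that is not known to be mergeable. They leave the case of unordered keys open.

The second is the factor $1/\theta$, which is the largest possible number of heavy hitters. Skewed streams have far fewer. Under the Zipfian law with exponent $1.5$ used in the experiments of [1], there are only $\Theta(\theta^{-2/3})$. A sketch with uniform error $\theta\varepsilon N$ cannot exploit this, because it describes the most frequent keys much more accurately than the problem requires.

In this paper we present **KeyLedger**, which removes both. Its guarantee is stated through the *effective number of keys at threshold $T$*,

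$$\mu(T)=\sum_k\min\{1,\ f_k/T\}.$$

Our results are as follows. All probability guarantees are per query, and inputs are independent of the sketch's random choices.

- **A skew-sensitive upper bound (Theorem 7).** For a parameter $m$ fixed in advance, KeyLedger uses $O(\frac m\varepsilon\log\log\frac1\delta)$ space. It has error at most $\varepsilon\max\{f_k,T\}$ for every key $k$ and every $T$ with $\mu(T)\le m$. It is fully mergeable and uses only equality tests on keys. This gives $O(\frac1{\theta\varepsilon}\log\log\frac1\delta)$ space on all streams, and $O(\frac1{\theta^{1/\alpha}\varepsilon}\log\log\frac1\delta)$ on Zipfian streams with $\alpha>1$.
- **One sketch for all thresholds (Theorem 10).** In $O(R\log R\cdot\log\log\frac1\delta)$ space, every occurring key $k$ gets rank error at most $f_k\,\mu(f_k)/R$. Thus $\theta$ and $\varepsilon$ can be chosen at query time, subject to $\mu(\theta N)\le\varepsilon R$.
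- **Matching lower bounds (Theorem 11 and Corollary 12).** We prove a comparison-model lower bound for each individual frequency vector. For $\theta,\varepsilon,\delta$ below suitable constants and sufficiently long streams, it shows that our bound is optimal for every $m\le1/\theta$ and for every Zipfian frequency vector. It also shows that the factor $\log R$ is necessary.

Section 2 defines the problem and reviews earlier work. Section 3 builds the basic version of KeyLedger, which has uniform error. Section 4 makes it sensitive to skew and proves the lower bounds. Section 5 concludes. The results are theoretical, and we report no experiments.

## 2 Problem Definition and Related Work

### 2.1 Problem Definition

Table 1 lists the main symbols. Logarithms are in base 2 unless written $\ln$. Throughout, $0<\theta,\varepsilon<1$ and $0<\delta\le1/100$.

| Notation | Meaning |
|---|---|
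| $N$ | Length of the stream |
| $f_k$ | Frequency of key $k$ |
| $\theta,\varepsilon,\delta$ | Heavy-hitter threshold, accuracy, failure probability |
| $\mathrm{rank}(k,v)$, $\widehat{\mathrm{rank}}(k,v)$ | True and estimated rank |
| $\mu(T)$ | Effective number of keys at threshold $T$ |
| $p$ | $\lceil\ln(1/\delta)\rceil$, which is at least 5 |
| $\Gamma$ | $40+16\log p$, which is $O(\log\log\frac1\delta)$ |

*Table 1. Main symbols.*

**Definition 1.** A **data stream** is a sequence of $N$ items, each a pair of a key and a value. The **frequency** $f_k$ counts the items with key $k$, and $\mathrm{rank}(k,v)$ counts those whose value is at most $v$. A key is a **heavy hitter** if $f_k\ge\theta N$.

**Definition 2.** A sketch solves **per-key quantile estimation** on a stream if, for each heavy hitter $k$ and each value $v$,

$$\mathbb P\left(\left|\widehat{\mathrm{rank}}(k,v)-\mathrm{rank}(k,v)\right|>\varepsilon f_k\right)\le\delta.$$

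**Definition 3.** For $T>0$, the **effective number of keys** is $\mu(T)=\sum_k\min\{1,f_k/T\}$. A stream is **$\alpha$-Zipfian** if, for every $i$, its $i$-th largest frequency lies between $\lfloor C_1Ni^{-\alpha}\rfloor$ and $C_2Ni^{-\alpha}$. Here $\alpha>1$ and $C_1,C_2>0$ are fixed constants.

The function $\mu$ is nonincreasing, and $\mu(\theta N)\le1/\theta$. Also $\mu(\gamma T)\le\mu(T)/\gamma$ for $0<\gamma\le1$.

**Definition 4.** A **merge tree** is a rooted binary tree with one input item at each leaf. The sketch at an internal node is computed from the sketches at its children. A sketch is **fully mergeable** [7] if its space and error guarantees hold for every merge tree fixed independently of its random choices.

Streaming is the special case in which each merge adds one item. Our upper bounds count *entries*, each holding a key, a value and $O(1)$ integers of $O(\log N)$ bits. Our algorithms compare values and test keys for equality, and do nothing else with either.

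### 2.2 Single-Key Quantile Sketches

The deterministic GK summary [3] stores $O(\frac1\varepsilon\log(\varepsilon N))$ items, which Cormode and Veselý [4] proved optimal for deterministic comparison-based algorithms. Felber and Ostrovsky [10] fed samples into GK summaries, and handled unknown stream lengths with overlapping summaries. KLL [2] places randomized compactors below a GK summary. Its mergeable version omits GK and needs $O(\frac1\varepsilon\log^2\log\frac1\delta)$ space. Ivkin et al. [11] extended compactors to weighted items.

GK is not known to be fully mergeable; see the recent account of Domes and Veselý [12], who study relative error. We therefore construct our deterministic component from scratch. For integer values, Gupta, Singhal and Wu [13] achieve $O(1/\varepsilon)$ words by leaving the comparison model. Our lower bounds do not apply there.

### 2.3 Per-Key Quantile Sketches

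HistSketch [14], SketchPolymer [15], M4 [16] and MagnifierSketch [17] are designed mainly for practical workloads. Shahout, Friedman and Ben Basat [5] attach a quantile sketch to each slot of a Space Saving table [9]. Their SQUAD algorithm uses a background sample to cover the items that arrive before a key obtains its slot.

The closest work is KLL-Polymer [1]. It groups each KLL compactor by key before discarding alternate items, and Theorem 6 of [1] gives the bound that we improve.

Theorem 7 of [1] states a lower bound of $\Omega(\frac1{\theta\varepsilon}\log\log\frac1\delta)$, obtained by presenting $1/\theta$ keys one after another and adding the single-key bounds. We do not rely on that argument. The single-key bound concerns peak memory, and a finished key can be shrunk to $O(1/\varepsilon)$ entries, so the peaks need not add. Our proof interleaves the keys and confirms the stated bound in the parameter range of Corollary 12.

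### 2.4 The Misra–Gries Sketch

The Misra–Gries sketch [6] keeps counters for at most $m$ keys. When there are too many, it lowers all counters equally and drops those that reach zero. Agarwal et al. [7] showed that it is fully mergeable. Berinde et al. [8] showed that its error depends only on the mass outside the most frequent keys, and both [8] and [9] give better frequency bounds for Zipfian data. Our main theorem extends this kind of guarantee from frequencies to ranks.

## 3 KeyLedger Algorithm

This section builds the basic version of KeyLedger. For later use, its input is *weighted*: each item is a triple $(k,v,w)$ with a positive integer weight $w$, and ranks count weight. The *mass* of an input is its total weight. Every structure records the mass of its input, and merging with an empty structure changes nothing. The integer $l\ge8$ controls the size.

### 3.1 Data Structure and Operation

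**Data Structure:** A randomized *buffer* compresses small portions of the input into batches. A deterministic *ledger* summarizes the batches. Both store weighted entries, and both estimate $\mathrm{rank}(k,v)$ by the total weight of their entries with key $k$ and value at most $v$.

**The Buffer.** This component combines the decreasing capacities and sampler of [2], the weighted compaction of [11], and the grouping of [1].

To *pair* two entries of weights $a$ and $b$, replace them by one entry of weight $a+b$. It takes the key and value of the first with probability $a/(a+b)$, and those of the second otherwise.

In a buffer of mass $n$, an entry is *tiny* if its weight is below $n/l^2$. Level $h$ consists of the other entries with weight in $[2^h,2^{h+1})$, and has capacity

$$c_h(n)=l\sqrt{2^hl/n}.$$

A nonempty level has $2^h>n/(2l^2)$, so its capacity exceeds $\sqrt{l/2}\ge2$. To merge two buffers, take their union, let $n$ be its mass, and proceed as follows.

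1. While there are two tiny entries, pair them.
2. While some level $h$ has at least $c_h(n)$ entries, *compact* it. Group its entries by key, sort each group by value, and concatenate the groups. Pair the first entry with the second, the third with the fourth, and so on. An unpaired last entry stays.

**The Ledger.** For each key present, the ledger stores values $x_1<\dots<x_r$ with positive weights $g_1,\dots,g_r$. By convention $x_{r+1}=+\infty$ and $g_{r+1}=\infty$.

Entry $i$ owns the *gap* $[x_i,x_{i+1})$. This gap has *price* $\min\{g_i,g_{i+1}\}$ and holds a *credit* $\sigma_i$. Write $\sigma(k,v)$ for the credit of the gap of key $k$ that contains $v$, or $0$ if there is no such gap. The ledger also has an error budget $B$. A credit is a part of this budget known to be unspent on its gap.

**Key Operation: Reduce.** This operation removes one entry.

1. Let $\Delta$ be the minimum of price minus credit, over all gaps of all keys. Add $\Delta$ to every credit and to $B$.
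2. Choose a gap whose credit equals its price. Delete its lighter endpoint, breaking ties arbitrarily, and add that weight to the other endpoint. Weight sent to $+\infty$ is discarded.
3. Cancel the credits of the at most two gaps adjacent to the deleted entry, so that their union has credit zero. A key with no entries is forgotten.

**Insertion.** To insert $(k,x,w)$, use the first case that applies.

1. If $x=x_i$ for an entry of key $k$, add $w$ to $g_i$.
2. If $x$ lies in gap $i$ of key $k$ and $w\le\sigma_i$, add $w$ to $g_i$ and subtract $w$ from $\sigma_i$.
3. Otherwise create an entry with value $x$, weight $w$ and credit zero. If it splits a gap, cancel that gap's credit.

**Creating and Merging Ledgers.** A *batch* is a multiset of weighted entries. To turn it into a ledger, combine entries with equal key and value, set $B$ and all credits to zero, and reduce until at most $l$ entries remain.

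To merge two ledgers, call the one with smaller input mass the *donor*, breaking ties arbitrarily. Cancel its credits and insert its entries into the other ledger. Add the two budgets, and reduce until at most $l$ entries remain.

**Explanation: Why Is No Order on Keys Needed?** Weight moves only between entries of the same key. Different keys interact only through the common increment $\Delta$. The last gap lets a key disappear at a cost that the budget has already covered, much as a Misra–Gries decrement does. The other gaps track local uncertainty, in the spirit of GK.

**Combining the Components.** The *sketch at scale $Q$* consists of a buffer and a ledger. At a leaf, the buffer holds the input item and the ledger is empty. At an internal node, the two buffers are merged and the two ledgers are merged. In either case, a buffer whose mass is now at least $Q$ is *flushed*: its entries become a batch, this batch is turned into a ledger and merged with the existing one, and the buffer is emptied.

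The right scale depends on the final mass, which is unknown. As in [10], we keep overlapping summaries. At a node of mass $n$, let $J=\lfloor\log_pn\rfloor$. Basic KeyLedger stores the sketches at the three scales $p^{J-1},p^J,p^{J+1}$. Each is computed from the children's sketches at the same scale. If a child does not store so large a scale, a copy of its largest-scale sketch is used.

**Query:** The *output* of basic KeyLedger is the union of the buffer entries and ledger entries at scale $p^{J-1}$. The estimate $\widehat{\mathrm{rank}}(k,v)$ is the rank in this output. The output has integer weights, total weight at most $n$, and only keys that occur in the input.

### 3.2 A Running Example

Let $l=3$ for illustration, and write an entry as (value, weight; credit). Table 2 follows a ledger created from a batch of five entries.

| Step | Key $k_1$ | Key $k_2$ | Key $k_3$ | $B$ |
|---|---|---|---|---|
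| Batch | (2,4;0), (7,3;0), (9,5;0) | (5,1;0) | (1,6;0) | 0 |
| Reduce, $\Delta=1$ | (2,4;1), (7,3;1), (9,5;1) | none | (1,6;1) | 1 |
| Reduce, $\Delta=2$ | (2,7;0), (9,5;3) | none | (1,6;3) | 3 |
| Insert $(k_1,11,2)$ | (2,7;0), (9,7;1) | none | (1,6;3) | 3 |

*Table 2. Three ledger operations.*

The first reduction forgets $k_2$. The second moves weight 3 across the gap $[2,7)$. The insertion is paid for by the credit of $[9,+\infty)$. The query $(k_1,10)$ now returns 14, while the true rank is 12. Its error 2 and its remaining credit 1 add up to $B$.

### 3.3 Space Complexity

We measure errors in the norm $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. This lets us add the errors of many sketches without a union bound. By Markov's inequality,

$$\|X\|_p\le\rho\quad\Longrightarrow\quad\mathbb P(|X|>e\rho)\le e^{-p}\le\delta.\tag{1}$$

We start with a standard Bernstein-type estimate.

**Lemma 1.** *Let $X$ be the sum of a finite martingale difference sequence. Suppose that each term is at most $4\rho/p$ in absolute value, and that the conditional variances always sum to at most $120\rho^2/p$. Then $\|X\|_p\le14\rho$.*

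*Proof.* Put $\lambda=p/(12\rho)$. Let $X_i$ be the partial sums, and $V_i$ the partial sums of conditional variances. Since $e^y\le1+y+y^2$ for $|y|\le1$, both $\exp(\pm\lambda X_i-\lambda^2V_i)$ are supermartingales. Hence $\mathbb Ee^{\pm\lambda X}\le e^{120p/144}\le e^p$. The inequality $|y|^p\le(p/e)^pe^{|y|}$ gives $\mathbb E|\lambda X|^p\le2p^p$. As $p\ge5$, we get $\|X\|_p\le12\cdot2^{1/p}\rho\le14\rho$. □

**Lemma 2.** *A buffer of mass $n$, built by any merge tree, has at most $5l$ entries. Its error on a fixed query is a sum of martingale differences. Each is at most $2n/l$ in absolute value, and their conditional variances always sum to at most $60(n/l)^2$.*

*Proof.* At most one entry is tiny, and at most $l$ entries have weight at least $n/l$. The rest lie in levels with $2^h\le n/l$. Since

$$\sum_{h:\,2^h\le n/l}\sqrt{2^hl/n}\le\frac1{1-2^{-1/2}}<3.5,\tag{2}$$

there are at most $1+l+3.5l\le5l$ entries.

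Reveal the pairings one at a time. A pairing changes the estimate only if the query counts exactly one of its two entries. If that entry has weight $a$ and the other has weight $b$, the change is $+b$ with probability $a/(a+b)$ and $-a$ otherwise. It has mean zero and variance $ab$.

Regard the input as $n$ units of mass, and each entry as a set of units. A pairing of tiny entries unites $ab$ pairs of units. After its last such pairing, a unit lies in an entry of weight below $2n/l^2$. These pairings therefore contribute variance at most $\frac12n\cdot2n/l^2=(n/l)^2$. Each changes the estimate by less than $n/l^2$.

Now consider a compaction of level $h$ at a node of mass $n'\le n$. It requires $2^hc_h(n')\le n'$, which implies $2^h\le n'/l\le n/l$. So each change is at most $2^{h+1}\le2n/l$. The counted entries are consecutive in the arrangement, so at most two pairs affect the estimate. The compaction thus contributes variance at most $8\cdot4^h$.

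The compaction removes at least half of the level's entries, of total weight at least $2^hc_h(n')/2\ge2^hc_h(n)/2$. A unit is removed from level $h$ in this way at most once. Level $h$ therefore contributes variance at most

$$\frac{2n}{2^hc_h(n)}\cdot8\cdot4^h=16\left(\frac nl\right)^2\sqrt{2^hl/n}.$$

By (2), the total is at most $(1+56)(n/l)^2$. □

Next we analyze the ledger. In the following two lemmas, true ranks refer to the union of its batches.

**Lemma 3.** *Every ledger satisfies, for all gaps $i$ and all queries $(k,v)$,*

$$0\le\sigma_i\le\min\{g_i,g_{i+1}\},\tag{3}$$

$$\left|\widehat{\mathrm{rank}}(k,v)-\mathrm{rank}(k,v)\right|+\sigma(k,v)\le B.\tag{4}$$

*Proof.* Both hold for an unreduced batch. The first step of Reduce preserves (3) by the choice of $\Delta$. It preserves (4) because $B$ grows as much as any credit. All other steps only increase surviving weights, decrease credits, or create gaps with zero credit, so they preserve (3).

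A deletion changes the estimate only on the chosen gap, by exactly its price. That gap loses a credit equal to its price, so (4) is preserved.

During a merge, first measure the receiver's error against its own input together with the donor entries inserted so far. Insertion cases 1 and 3 leave this error unchanged. Case 2 changes it by $w$ on $[x_i,x)$, where the credit falls by $w$. So (4) holds for this target with the receiver's budget. Replacing the donor's entries by the donor's input changes each true rank by at most the donor's budget. Hence (4) holds with the sum of the budgets. □

**Lemma 4.** *Suppose that a ledger of input mass $n$ is built by any sequence of merges from batches that each have mass at least $Q$ and at most $5l$ entries. Then*

$$B\le\frac nl\left(26+8\log\frac nQ\right).$$

*Proof.* Put $t=n/Q\ge1$ and $x=Bl/n$, and write $\log^+y=\log\max\{1,y\}$. The final budget is the sum of all increments $\Delta$. Reduce runs only when there are more than $l$ entries, so at least $lB$ credit is created. We account for where it goes.

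*Credit remaining at the end.* By (3), this is at most $n$.

*Credit removed by donations and insertions.* A donor of input mass $n'$ holds at most $n'$ credit. Inserting weight $w$ removes at most $w$ credit, because in case 3 the cancelled credit is below $w$. A merge therefore removes at most $2n'$ credit before its reductions.

Whenever a batch belongs to the donor, the input mass of its ledger at least doubles. This happens at most $\log t$ times. The total here is at most $2n\log t$.

*Credit removed by reductions.* By (3), deleting an entry of weight $g$ cancels at most $2g$ credit. The weight $g$ equals the credit of the chosen gap, so $g\le B$ by (4).

The batches supply at most $5lt$ entries, so there are at most $5lt$ reductions. Those with $g\le Q/l$ delete total weight at most $5n$.

For the others, follow one unit of mass. The weight of the entry holding it never decreases. When Reduce deletes that entry, the unit is discarded or its new entry is at least twice as heavy. So the unit takes part in at most $1+\log^+(Bl/Q)=1+\log^+(xt)$ deletions with $Q/l<g\le B$. Reductions thus remove at most $2n(6+\log^+(xt))$ credit.

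Adding the three amounts and dividing by $n$ gives

$$x\le13+4\log t+2\log^+x.$$

If $x\ge16$, then $2\log x\le x/2$, so $x\le26+8\log t$. If $x<16$, this holds trivially. □

**Theorem 5.** *Basic KeyLedger stores at most $18l$ entries. For every weighted input of mass $n$, every merge tree and every query,*

$$\left\|\widehat{\mathrm{rank}}(k,v)-\mathrm{rank}(k,v)\right\|_p\le\frac{\Gamma n}l.$$

*Proof.* Each of the three scales holds at most $5l+l$ entries.

Imagine running all scales $p^j$, $j\ge-1$, at every node, where the scales exceeding that node's mass share their random choices at that node. Such a scale has had no flush at or below the node. By induction, all of them have the same state there, namely the state at scale $p^{J+1}$. Since $J$ never decreases towards the root, the algorithm computes exactly its three scales of this imagined process. For each fixed scale, different nodes use independent random choices. It therefore suffices to analyze the one fixed scale $Q$ used by the root, which satisfies

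$$p\le n/Q<p^2.$$

Flushes depend only on masses. They split the input into fixed parts, one for each batch and one for the final buffer. Each part is either a single item, which is stored exactly, or has mass $n_i<2Q$.

Let $X$ be the sum of the buffer errors of the parts, and put $\rho=n/l$. By Lemma 2, the martingale differences of $X$ are at most $4Q/l\le4\rho/p$ in absolute value. Their conditional variances sum to at most

$$\frac{60}{l^2}\sum_{i:\,n_i<2Q}n_i^2\le\frac{120Qn}{l^2}\le\frac{120\rho^2}p.$$

Lemma 1 gives $\|X\|_p\le14\rho$. By Lemmas 3 and 4, the ledger always adds error at most $(26+16\log p)\rho$. The sum is $\Gamma\rho$. □

By (1), taking $l=\lceil e\Gamma/(\theta\varepsilon)\rceil$ already closes the gap left in [1]. The error is still uniform across keys, however. The next section replaces the factor $1/\theta$ by the effective number of keys.

## 4 Reducing Space on Skewed Streams and Keeping Mergeability

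### 4.1 Private Sketches for Frequent Keys

Frequent keys should not consume the capacity that rare keys share. We give each slot of a Misra–Gries table its own sketch, as [5] does with Space Saving. We pass evicted data to a shared structure, as the Elastic sketch [18] does for counts. The analysis rests on two facts: the table bounds all the mass that ever reaches the shared sketch, and each input item belongs to at most one evicted slot.

**Optimization 1: A Table of Private Sketches.** Fix an integer $m\ge1$ and put

$$l_1=\lceil2e\Gamma/\varepsilon\rceil,\qquad l_2=2ml_1.$$

KeyLedger consists of an integer $D$, one *shared* basic sketch with parameter $l_2$, and at most $m$ slots. A slot holds a key $k$, a positive counter $\mathrm{cnt}_k$, and a *private* basic sketch with parameter $l_1$. We set $\mathrm{cnt}_k=0$ if $k$ has no slot. Different sketches use independent randomness.

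A single stream item is represented by $D=0$, an empty shared sketch, and one slot with counter 1 whose private sketch holds the item with weight 1. A merge has three steps.

1. Add the two values of $D$, and merge the shared sketches.
2. Unite the tables. For a key in both, add the counters and merge the private sketches.
3. While there are more than $m$ slots, subtract the smallest counter from all counters and add it to $D$. *Evict* every slot whose counter becomes zero: merge the entries of its private sketch's output into the shared sketch, one weighted item at a time, and delete the slot.

A query $(k,v)$ returns the shared estimate plus the private estimate, if $k$ has a slot.

The counters and evictions are deterministic. The following lemma adapts the counting arguments of [7, 8].

**Lemma 6.** *After any merge tree:*

*(a) $\mathrm{cnt}_k\le f_k\le\mathrm{cnt}_k+D$ for every key $k$.*

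*(b) If $D>0$, then $\mu(D)\ge m+1$. Hence $D<T$ whenever $\mu(T)\le m$.*

*(c) The evicted private sketches have total input mass at most $2mD$.*

*Proof.* Let $z_k$ be the total subtracted from counters of key $k$ anywhere in the tree. Then $f_k=\mathrm{cnt}_k+z_k$ and $0\le z_k\le\min\{f_k,D\}$, which gives (a).

Each subtraction acts on at least $m+1$ and at most $2m$ slots, so

$$(m+1)D\le\sum_kz_k\le2mD.$$

For $D>0$ we also have $\sum_kz_k\le D\mu(D)$. This proves (b), since $\mu$ is nonincreasing.

The input mass of a private sketch equals its counter plus everything subtracted from its slot and from the slots merged into it. At eviction the counter is zero. Different evicted slots account for disjoint subtractions, which proves (c). □

We can now prove the main theorem.

**Theorem 7.** *For every integer $m\ge1$, KeyLedger always uses*

$$O\left(\frac m\varepsilon\log\log\frac1\delta\right)$$

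*space. For every input, every merge tree, every key $k$ and every value $v$, with probability at least $1-\delta$,*

$$\left|\widehat{\mathrm{rank}}(k,v)-\mathrm{rank}(k,v)\right|\le\varepsilon\max\{f_k,D\}.$$

*Moreover, $D<T$ for every $T>0$ with $\mu(T)\le m$. The sketch needs neither $N$ nor $T$, and uses only comparisons of values and equality tests on keys.*

*Proof.* By Theorem 5, the number of entries is at most $18(ml_1+l_2)=54ml_1$. The claim about $D$ is Lemma 6(b).

The items of key $k$ are partitioned among the private sketches that were evicted and the one, if any, that remains at the root. Let their input masses be $n_1,n_2,\dots$, so that $\sum_in_i=f_k$. Let $Y_i$ be the error of the $i$-th output on $(k,v)$. Let $Z$ be the error of the shared sketch relative to the weighted items given to it. The total error is exactly $\sum_iY_i+Z$.

Each private sketch is built by a fixed merge tree, because the table is deterministic. Theorem 5 gives $\|Y_i\|_p\le\Gamma n_i/l_1$.

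Now condition on all random choices of all private sketches. This fixes the input and merge tree of the shared sketch. An output weighs no more than its input, so by Lemma 6(c) the shared input has mass at most $2mD$. Theorem 5 gives $\|Z\|_p\le2mD\,\Gamma/l_2$ conditionally, and hence unconditionally.

By Minkowski's inequality,

$$\Big\|\sum_iY_i+Z\Big\|_p\le\frac\Gamma{l_1}(f_k+D)\le\frac\varepsilon e\max\{f_k,D\}.$$

Inequality (1) completes the proof. □

The sketch knows $D$. A user who is unsure about the skew can therefore check afterwards whether $D\le\theta N$, which certifies the guarantee for all heavy hitters.

**Corollary 8.** *(a) KeyLedger solves per-key quantile estimation on every stream with $\mu(\theta N)\le m$. With $m=\lceil1/\theta\rceil$, it does so on all streams in $O(\frac1{\theta\varepsilon}\log\log\frac1\delta)$ space.*

*(b) On $\alpha$-Zipfian streams, in any order of arrival, $O(\frac1{\theta^{1/\alpha}\varepsilon}\log\log\frac1\delta)$ space suffices.*

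*(c) Let $N_{-h}$ be the number of items outside the $h$ most frequent keys. With $m=2h$, each query has error at most $\varepsilon\max\{f_k,N_{-h}/h\}$ with probability at least $1-\delta$.*

*Proof.* For (a), take $T=\theta N$. For (b), splitting the sum at $i=\lceil\theta^{-1/\alpha}\rceil$ gives

$$\mu(\theta N)\le\sum_{i\ge1}\min\{1,C_2i^{-\alpha}/\theta\}=O(\theta^{-1/\alpha}).$$

For (c), if $N_{-h}>0$ then $\mu(N_{-h}/h)\le h+h$. If $N_{-h}=0$, the table never overflows and $D=0$. □

The other queries considered in [1] follow. Let $\hat f_k$ be the total weight of key $k$ in the shared and private outputs.

**Corollary 9.** *Suppose that $f_k>0$ and $f_k\ge D$. With probability at least $1-\delta$, we have $|\hat f_k-f_k|\le\varepsilon f_k$. For each $v$, with probability at least $1-2\delta$,*

$$\left|\frac{\widehat{\mathrm{rank}}(k,v)}{\hat f_k}-\frac{\mathrm{rank}(k,v)}{f_k}\right|\le2\varepsilon.$$

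*Proof.* The number $\hat f_k$ is the estimated rank of the largest input value, so Theorem 7 applies. Suppose that this estimate and the estimate at $v$ are both accurate. Then $\hat f_k>0$, and the displayed difference is at most

$$\frac{\widehat{\mathrm{rank}}(k,v)}{\hat f_k}\cdot\frac{|f_k-\hat f_k|}{f_k}+\frac{|\widehat{\mathrm{rank}}(k,v)-\mathrm{rank}(k,v)|}{f_k}\le2\varepsilon.\qquad\square$$

### 4.2 One Sketch for All Thresholds

Theorem 7 fixes in advance how memory is divided between the number of keys and their accuracy. We can postpone this choice until query time.

**Optimization 2: Tables of Doubling Sizes.** Fix $R\ge2$. Run KeyLedger for $m=1,2,4,\dots,m^*$, where $m^*$ is the least power of two that is at least $2R$. Copy $m$ uses accuracy $\varepsilon_m=m/(4R)<1$.

A copy *accepts* key $k$ if its own counters satisfy $\mathrm{cnt}_k>D$. Answer a query from the smallest accepting copy. If none accepts, return zero.

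**Theorem 10.** *This sketch is fully mergeable and uses $O(R\log R\cdot\log\log\frac1\delta)$ space. For every query, with probability at least $1-\delta$,*

$$\left|\widehat{\mathrm{rank}}(k,v)-\mathrm{rank}(k,v)\right|\le\frac1R\sum_j\min\{f_j,f_k\}.\tag{5}$$

*In particular, it solves per-key quantile estimation for every pair $(\theta,\varepsilon)$ with $\mu(\theta N)\le\varepsilon R$.*

*Proof.* There are $O(\log R)$ copies, and each has $m/\varepsilon_m=4R$. This gives the space bound. If $f_k=0$, no copy accepts and the answer is exact. Otherwise the right side of (5) is $f_k\mu(f_k)/R$.

Suppose that copy $m$ does not accept $k$. By Lemma 6, its value of $D$ satisfies $0<f_k\le2D$, and so

$$\mu(f_k)\ge\mu(2D)\ge\mu(D)/2>m/2.$$

If no copy accepts, this gives $\mu(f_k)>R$. The answer zero has error at most $f_k$ and satisfies (5).

Otherwise let $m$ be the smallest accepting copy, which is a deterministic choice. We have $\mu(f_k)\ge m/4$: for $m>1$ this follows from copy $m/2$, and for $m=1$ from $\mu(f_k)\ge1$. In copy $m$ we have $f_k>D$. By Theorem 7, with probability at least $1-\delta$ the error is at most $\varepsilon_mf_k\le f_k\mu(f_k)/R$.

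The last claim follows because heavy hitters have $\mu(f_k)\le\mu(\theta N)$. □

### 4.3 Space Lower Bound

Our lower bounds hold for plain streaming. A *comparison-based* algorithm holds some input values and an auxiliary state of any size. It learns about values only by comparing two that are stored, arriving or being queried. It cannot recover a discarded value, and it may process keys arbitrarily. We count only stored values. Input values are real numbers and may repeat.

The proof uses the nested halves of Cormode and Veselý [4], and a union bound over orders as in [2]. We replace the adaptive adversary of [4] by a random order that does not depend on the algorithm. Many copies of this order can then be interleaved, and their memory requirements add.

**Theorem 11. Space Lower Bound.** *Fix a frequency vector $f$, a set of keys $K$, and error allowances $E_k\ge\log\frac1\delta$ for $k\in K$. Suppose that, on every stream with frequency vector $f$, a comparison-based algorithm answers each query $(k,v)$ with $k\in K$ within $E_k$ with probability at least $1-\delta$. Then in the worst case over these streams it stores*

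$$\Omega\left(\log\log\frac1\delta\cdot\sum_{k\in K}\left\lfloor\frac{f_k}{33E_k}\right\rfloor\right)$$

*values, even if it knows $f$ in advance.*

*Proof.* Let $b=2^L$ be the largest power of two with $(b+1)!\,\delta\le1/16$. Since $\delta\le1/100$, we have $L\ge1$. Maximality gives $L=\Omega(\log\log\frac1\delta)$. Also $b\le\log\frac1\delta\le E_k$, because $2^b\le(b+1)!$.

Let $M$ be the sum in the statement, and assume $M\ge1$. Suppose that the algorithm never stores more than $s$ values. We show that $s\ge ML/20$.

*Step 1: a random order on $b$ elements.* A *block* is a dyadic interval of $\{1,\dots,b\}$ of length at least two. Each element lies in $L$ blocks. Write $A'$ and $A''$ for the first and second halves of a block $A$. Mark each block independently with probability $1/L$.

Build a list containing a cursor. For $t=1,\dots,b$, insert element $t$ immediately to the left of the cursor. Then process the marked blocks ending at $t$, smallest first. For each, move the cursor left past those elements of the block that are on its left.

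The elements left of the cursor always appear in order of arrival, so the elements to be passed are next to the cursor. The final list defines an order $\prec$, and the final cursor defines a query position $q$. This order has the following property.

> $(*)$ Suppose that $y\in A'$ and that $A$ is the only marked block containing $y$. Then $q\prec y$, and every $z\le\max A$ with $q\prec z\preceq y$ belongs to $A'$.

To see this, consider the moment just before $A$ is processed. Element $y$ is left of the cursor. It is then passed, so $q\prec y$. Any $z\le\max A$ with $z\preceq y$ is also left of the cursor at that moment, and arrived no later than $y$. If $z\in A$, then $z\in A'$. If $z\notin A$, any block that contains $z$ and ends at or after $\max A$ strictly contains $A$, and so is unmarked. Hence $z$ is never passed, and $z\prec q$.

*Step 2: the stream.* Give key $k\in K$ exactly $\lfloor f_k/(33E_k)\rfloor$ *cells*, and put $r_k=\lceil32E_k/b\rceil$. Then $br_k\le33E_k$. Number all cells $1,\dots,M$, and draw an independent order for each.

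The elements of cell $i$ receive the values $i(b+1)+1,\dots,i(b+1)+b$ according to its order. Its $b+1$ possible query positions are the values $i(b+1)+j+\frac12$ for $0\le j\le b$. Let $q_i$ be its final cursor position.

The stream begins with padding items of value zero, chosen so that the final frequency vector is $f$. It continues with $b$ rounds. In round $t$, each cell sends $r_k$ copies of the value of its element $t$, under its key $k$.

Fix a run of the algorithm followed by the query $q_i$. Consider the elements of cell $i$ together with $q_i$. Whenever two of them are accessible at the same time, record their true relation. Let $P_i$ be the partial order generated by these relations, and let $u_i$ count the elements incomparable with $q_i$.

*Step 3: accuracy forces $u_i$ to be small.* Keep the algorithm's random choices and the other cells fixed. Every linear extension of $P_i$ specifies an order and a query for cell $i$ under which every comparison in the run has the same outcome. All these extensions therefore produce the same answer.

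One extension puts all $u_i$ incomparable elements below the query, and another puts them all above it. The two true ranks differ by $r_ku_i$.

By a union bound, with probability at least $1-(b+1)!\,\delta\ge15/16$, the random choices and the other cells are such that the algorithm is accurate for all $b!$ orders and all $b+1$ queries of cell $i$. In that event $r_ku_i\le2E_k$, so $u_i\le b/16$. Since $u_i\le b$ always,

$$\mathbb Eu_i\le b/8.\tag{6}$$

*Step 4: small memory forces $u_i$ to be large.* Let $H_{i,A}$ be the event that some copy of an element of $A'$ from cell $i$ is stored at the end of round $\max A$. On this event, that copy is stored at the end of every round in $A''$. For a fixed round $t$, the sets $A'$ with $t\in A''$ are pairwise disjoint. Counting stored values over all rounds gives

$$\sum_{i,A}\frac{|A|}2\,\mathbb P(H_{i,A})\le bs.\tag{7}$$

Suppose that the hypothesis of $(*)$ holds for $y$ and $A$ in cell $i$, and that $H_{i,A}$ fails. We claim that $y$ is incomparable with $q_i$ in $P_i$.

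Otherwise there is a chain of recorded relations $q_i\prec z_1\prec\dots\prec z_j=y$. Call an element *early* if it arrives by round $\max A$. Call all other elements, and $q_i$, *late*. The chain has an early member adjacent to a late one. These two were accessible together, so the early one was stored at the end of round $\max A$. By $(*)$ it belongs to $A'$, contradicting the failure of $H_{i,A}$.

For fixed $A$ and $y\in A'$, the hypothesis of $(*)$ has probability $\frac1L(1-\frac1L)^{L-1}\ge\frac1{eL}$. The mark of $A$ does not affect the relative order of the values arriving by round $\max A$. It is therefore independent of $H_{i,A}$. Consequently, the hypothesis holds and $H_{i,A}$ fails with probability at least

$$\frac1{eL}-\frac{\mathbb P(H_{i,A})}L.$$

For fixed $y$, these events are disjoint for different $A$. Each cell has $bL/2$ pairs $(A,y)$ with $y\in A'$. Summing and using (7),

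$$\sum_i\mathbb Eu_i\ge\frac{Mb}{2e}-\frac{bs}L.$$

Together with (6), this gives $s\ge(\frac1{2e}-\frac18)ML\ge ML/20$. □

To state the consequences, let

$$\mu_\gamma=\sum_{k:\,f_k\ge\gamma\theta N}\min\{1,\ f_k/(\theta N)\}.$$

This is $\mu(\theta N)$ with the keys of frequency below $\gamma\theta N$ left out.

**Corollary 12.** *The following bounds hold for comparison-based algorithms. In (a)–(c), assume $\theta\le\frac12$, $\varepsilon\le\frac1{132}$ and $\theta\varepsilon N\ge\log\frac1\delta$.*

*(a) Let $m\le1/\theta$ be a positive integer dividing $N$. Solving per-key quantile estimation on all streams of length $N$ with $\mu(\theta N)\le m$ requires $\Omega(\frac m\varepsilon\log\log\frac1\delta)$ values.*

*(b) If $\theta\le C_1/2$, solving it on the streams with any one fixed $\alpha$-Zipfian frequency vector requires $\Omega(\frac1{\theta^{1/\alpha}\varepsilon}\log\log\frac1\delta)$ values.*

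*(c) Let $f$ be any frequency vector of total $N$, and let $m\ge\mu(\theta N)+1$. Suppose that an algorithm solves the problem on all streams, of any length $N'$, whose effective number of keys at threshold $\theta N'$ is at most $m$. Then it stores $\Omega(\frac{\mu_{132\varepsilon}}\varepsilon\log\log\frac1\delta)$ values on some stream with frequency vector $f$.*

*(d) For $R\ge100$, guaranteeing (5) on all streams requires $\Omega(R\log R\cdot\log\log\frac1\delta)$ values.*

*Proof.* For (a) and (b), apply Theorem 11 to the heavy hitters with $E_k=\varepsilon f_k$. Each contributes $\lfloor1/(33\varepsilon)\rfloor=\Omega(1/\varepsilon)$. For (a), use $m$ keys of frequency $N/m$. In (b), there are at least $\lfloor(C_1/(2\theta))^{1/\alpha}\rfloor$ heavy hitters.

For (c), we first obtain a guarantee for every key. Given a query $(k,v)$, simulate appending $\lceil2\theta N\rceil\le3\theta N$ items with key $k$ and a value above $v$ and all earlier values. All comparisons with this value have known outcomes. The rank of $v$ is unchanged, $k$ becomes a heavy hitter, and the effective number of keys grows by at most one. So with probability at least $1-\delta$ the answer is accurate within

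$$E_k=4\varepsilon\max\{f_k,\theta N\}.$$

For $f_k\ge132\varepsilon\theta N$, we have

$$\frac{f_k}{33E_k}=\frac{\min\{1,f_k/(\theta N)\}}{132\varepsilon}\ge1.$$

Rounding down loses at most a factor of two, and Theorem 11 applies.

For (d), put $I=\lfloor\log(R/99)\rfloor$. For $i=0,\dots,I$, take $2^i$ keys of frequency $F4^{-i}$, where $F$ is a large multiple of $4^I$. A key of group $i$ has

$$\mu(f_k)\le2^{i+1}+\sum_{j>i}2^j4^{i-j}\le3\cdot2^i.$$

We may therefore take $E_k=3\cdot2^if_k/R$, which exceeds $\log\frac1\delta$ for large $F$. Each of the $I+1=\Omega(\log R)$ groups contributes $2^i\lfloor R/(99\cdot2^i)\rfloor\ge R/198$ to the sum in Theorem 11. □

**Remark.** Part (c) leaves out very rare keys. When $N$ is known and there are no merges, such keys can indeed be handled without storing their values. Put $E=\theta\varepsilon N$, assume $E\ge4$, and suppose that bounds $\bar\mu\ge\mu(\theta N)$ and $m\ge\max\{1,\mu_{\varepsilon/4}\}$ are given.

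Run the table of Lemma 6 with $\lceil4\bar\mu/\varepsilon\rceil$ slots and no sketches. Since $\mu(E/4)\le4\bar\mu/\varepsilon$, it has $D<E/4$. Forward an item to KeyLedger only if its counter is already at least $E/4$. Only keys with $f_k\ge E/4$ are forwarded, and each key loses at most $E/2+1\le3E/4$ items. Theorem 7 with accuracy $\varepsilon/4$ then gives total error at most $\varepsilon\max\{f_k,\theta N\}$. This uses $O(\frac m\varepsilon\log\log\frac1\delta)$ values and $O(\bar\mu/\varepsilon)$ further key counters.

### 4.4 Mergeability

Theorems 5, 7 and 10 were proved for arbitrary merge trees, so they need no separate mergeability argument. The sketches being merged must have the same parameters. They need no common random seed, and a merge uses working space proportional to their size.

Guo et al. explain why their deterministic-compaction variant, KLL-Polymer-DC, is not mergeable: biased operations at the top of a small sketch later fall into the part of a larger sketch that must be unbiased. The three scales avoid this. The largest scale has never been flushed, so every new scale starts from an unbiased buffer. A ledger is dropped once the total mass reaches $p^2$ times its scale, which limits the logarithm in Lemma 4 to $O(\log\log\frac1\delta)$.

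### 4.5 Analysis and Discussion

Table 3 compares the proved bounds. Its first three rows are as reported in [1].

| Algorithm | Streams covered | Space | Needs ordered keys | Mergeable |
|---|---|---|---|---|
| SQUAD [5] | All | $O(\frac1{\theta\varepsilon^{1.5}}\log\frac1\delta)$ | No | Yes |
| KLL-Polymer [1] | All | $O(\frac1{\theta\varepsilon}\log^2\log\frac1\delta)$ | No | Yes |
| KLL on ordered pairs [1, 2] | All | $O(\frac1{\theta\varepsilon}\log\log\frac1\delta)$ | Yes | Not known |
| KeyLedger | All | $O(\frac1{\theta\varepsilon}\log\log\frac1\delta)$ | No | Yes |
| KeyLedger | $\mu(\theta N)\le m$ | $O(\frac m\varepsilon\log\log\frac1\delta)$ | No | Yes |
| KeyLedger | $\alpha$-Zipfian, $\alpha>1$ | $O(\frac1{\theta^{1/\alpha}\varepsilon}\log\log\frac1\delta)$ | No | Yes |

*Table 3. Comparison-based per-key quantile sketches.*

The lower bounds allow arbitrary operations on keys and do not require merging. In the range of Corollary 12(a), neither the absence of a key order nor full mergeability therefore costs more than a constant factor.

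There is also a deterministic version when an upper bound $N$ on the length is known. Replace the buffer by an exact list and use the single scale $Q=l$. Every batch then has at most $2l$ entries. For $l\ge1/\varepsilon$, Lemmas 3 and 4 bound the error by $\Gamma'n/l$, where $\Gamma'=26+8\log(2+\varepsilon N)$. Using $\Gamma'$ in place of $\Gamma$ gives the guarantee of Theorem 7 for all queries with certainty, in $O(\frac m\varepsilon\log(2+\varepsilon N))$ space.

## 5 Conclusion

On streams whose effective number of keys is at most a given $m\le1/\theta$, comparison-based per-key quantile estimation takes $\Theta(\frac m\varepsilon\log\log\frac1\delta)$ space in the parameter range of Corollary 12. KeyLedger attains this bound with unordered keys and arbitrary merges. It closes the gap left by KLL-Polymer and improves the dependence on $\theta$ polynomially for Zipfian streams with exponent above one. Serving all thresholds at once, in the sense of (5), costs a further factor of $\Theta(\log R)$.

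We have not optimized constants or update time. We also leave open the exact number of counters needed for a fixed frequency vector that is dominated by keys rarer than the allowed error.
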